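# The price of the cost decrease condition in suboptimal moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suboptimal moving horizon estimation accepts any trajectory whose cost does not exceed that of a candidate solution. We determine the best error bound that this rule can guarantee. We consider systems of any dimension, possibly time-varying, with additive disturbances, $F$-Lipschitz dynamics, 1-Lipschitz outputs, and an observer with gain $\gamma$ and decay rate $\lambda$. The designer may use any causal candidate and any cost that does not increase when individual residuals are shrunk. For large $\gamma$ and every horizon $N$, the best gain at rate $\lambda$, in the worst case over this class, has exact order

$$\gamma\,\min\{(F/\lambda)^N,\ N\gamma\}.$$

The two terms are attained by the two candidate solutions of Schiller and Müller. Fixed-lag smoothing does not prevent the gain from being squared: for every lag, we construct a planar time-varying system on which every such design with a long enough horizon has gain of order at least $\gamma^2$. For linear systems, in contrast, lag one suffices to come within a factor $\sqrt5$ of the optimal least squares gain.

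## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to recent measurements [2]. Within one sampling interval, this fit can often be computed only approximately. Schiller and Müller [1] showed that robust stability survives under a weak requirement: the solver must return a trajectory that costs no more than a candidate solution built from an auxiliary observer.

The resulting disturbance gains are much larger than those of the observer. For a candidate that follows the nominal dynamics, they contain the factor $(F/\lambda)^N$. For a candidate that follows the observer, they contain the product of the observer gain and the detectability gains. A further factor $N$ appears if the cost is discounted at the observer's own rate [1, Thms. 2 and 4]. It is natural to ask whether a sharper analysis, another cost function, or a better candidate would remove these factors.

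*Related work.* For optimal MHE, similar losses turned out to be avoidable. Early gains increased with the horizon [3], whereas later ones are uniform in it [4], [5]. Upper bounds are also available for solvers that achieve a fixed multiple of the optimal cost [5], a small gradient [6], or a known convergence rate [7].

The closest work after [1] is [8]. It replaces the system dynamics in the optimization problem by the observer dynamics and obtains gains that approach those of the observer for long horizons. Its Remark 5 notes that the provable guarantees deteriorate if the system dynamics are retained, but gives no lower bound. The loss caused by causality has been studied for fixed objectives in online optimization and regret-optimal filtering [9], [10]. We are not aware of earlier lower bounds on the estimation error that hold for all choices of cost and candidate.

*Contribution.* We show that the losses are inherent in the cost decrease condition, provided that the cost is monotone in each residual.

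- For causal candidates, we determine the worst-case optimal gain for every horizon and all large $\gamma$, up to constants depending only on $F/\lambda$ (Theorem 1). The squaring already occurs for a linear time-invariant system (Proposition 1).
- For candidates produced by a smoother with any fixed lag, the squaring persists on a planar nonlinear time-varying system, for long enough horizons (Theorem 2).
- For linear systems, a candidate with lag one and explicit quadratic weights lose at most a factor $\sqrt5$ in the least squares gain, for every horizon (Theorem 3).

Like the guarantees in [1], the lower bounds concern the worst accepted trajectory. Each is proved by exhibiting a wrong trajectory that is at least as good as the candidate in every single residual.

Some ingredients are classical. Choosing data opposite to a deterministic prediction is a standard device in sequential prediction, cf. [11]. Lemma 3 is an elementary finite-dimensional relative of the Lipschitz surjections in [12]. The spiral map in Section IV is a well-known bi-Lipschitz map, cf. [13].

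*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $|x|$ for the Euclidean norm, and $|x|_W^2=x^\top Wx$. The function $\operatorname{sat}$ projects $\mathbb R$ onto $[0,1]$. We identify $\mathbb R^2$ with $\mathbb C$.

## II. Preliminaries and setup

### A. System description

We absorb the known input into the time index and consider

$$x_{t+1}=f_t(x_t)+w_t,\qquad y_t=h_t(x_t)+v_t. \tag{1}$$

Throughout, $F\ge1$ and $\lambda\in(0,1)$ are fixed, and $L:=F/\lambda>1$.

**Assumption 1.** Each $f_t$ is $F$-Lipschitz and each $h_t$ is 1-Lipschitz.

An initial error $e$ at time $s$ and the subsequent disturbances are measured by

$$D_{s,t}(e,\boldsymbol w,\boldsymbol v):=\lambda^{t-s}|e|+\sum_{j=s}^{t-1}\big(\lambda^{t-1-j}|w_j|+\lambda^{t-j}|v_j|\big).$$

Given an initial guess $\hat x_0$, let $d_t:=D_{0,t}(x_0-\hat x_0,\boldsymbol w,\boldsymbol v)$. The *gain* of an estimator is the smallest $\Gamma\in[0,\infty]$ such that $|x_t-\hat x_t|\le\Gamma d_t$ for all times, initial conditions, and disturbances. A finite gain means robust global exponential stability with rate $\lambda$ [1, Def. 5].

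### B. Auxiliary observer

**Assumption 2.** There are an observer $z_{t+1}=g_t(z_t,y_t)$ and a constant $\gamma\ge1$ such that

$$|x_t-z_t|\le\gamma D_{s,t}(x_s-z_s,\boldsymbol w,\boldsymbol v) \tag{2}$$

for all $s\le t$, all $x_s,z_s$, and all disturbances.

Taking $t=s+1$, $x_s=z_s=z$, and $w_s=0$ gives $|g_s(z,y)-f_s(z)|\le\gamma\lambda|y-h_s(z)|$. The observer therefore has the output injection form of [1, Ass. 7].

Let $\mathcal S(\gamma)$ be the class of systems, of any dimensions, that satisfy Assumptions 1 and 2. We call (1) *exponentially incrementally input/output-to-state stable (e-IOSS) with gain $\gamma$* if any two trajectories satisfy

$$|x_t-x'_t|\le\gamma D_{s,t}\big(x_s-x'_s,\ \boldsymbol w-\boldsymbol w',\ \{h_j(x_j)-h_j(x'_j)\}_j\big).$$

Our upper bounds do not need this property. All our examples are e-IOSS.

### C. Suboptimal moving horizon estimator

Fix a horizon $N\ge1$. At time $t$, the window starts at $s=\max\{0,t-N\}$. Given a prior $\bar x$, a sequence $\boldsymbol\chi=\{\chi_s,\dots,\chi_t\}$ has the *residuals*

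$$\omega_s=\chi_s-\bar x,\qquad \omega_{j+1}=\chi_{j+1}-f_j(\chi_j),\qquad r_j=y_j-h_j(\chi_j),\qquad j\in\mathbb I_{[s,t-1]}.$$

We say that $\boldsymbol\chi$ *shrinks* $\boldsymbol\chi'$ if each residual vector of $\boldsymbol\chi$ is the corresponding residual of $\boldsymbol\chi'$ multiplied by its own factor in $[0,1]$.

**Assumption 3.** The cost satisfies $J(\boldsymbol\chi)\le J(\boldsymbol\chi')$ whenever $\boldsymbol\chi$ shrinks $\boldsymbol\chi'$.

This holds for every sum or maximum of convex penalties on the individual residuals that are minimal at zero. It covers least squares with full weighting matrices, norms, Huber penalties, and arbitrary discounting. The cost may depend on $t$ and on all available data.

**Definition 1 (Design).** A design with horizon $N$ and *lag* $m\ge0$ specifies, for each $t$ and $\hat x_0$, the following functions of $y_0,\dots,y_{t-1}$:

1. a prior $\bar x$ that depends only on the $y_i$ with $i<s$ and equals $x_s$ whenever $d_s=0$;
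2. a cost $J$ satisfying Assumption 3;
3. a candidate solution $\tilde{\boldsymbol x}$ in which $\tilde x_j$ depends only on the $y_i$ with $i<j+m$.

A sequence $\boldsymbol\chi$ is *accepted* if

$$J(\boldsymbol\chi)\le J(\tilde{\boldsymbol x}). \tag{3}$$

The gain of the design is the worst gain of $\hat x_t=\chi_t$ over all accepted sequences. For a system $\Sigma$, let $\Gamma_{N,m}(\Sigma)$ be the infimum of this gain over all designs.

**Remark 1.** Both candidates of [1] have lag zero. This remains true with the re-initialization used there if the earlier solver calls return their candidates, which we may assume when proving lower bounds.

In [1], $r_j$ is split into a noise estimate, which is zero for the candidate, and an output mismatch. Fixing the noise estimate at zero only removes accepted points. Our lower bounds thus apply whenever the remaining cost satisfies Assumption 3, as both costs in the case study of [1] do.

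**Remark 2 (Normalization).** Multiply $x_t$, $y_t$, $v_t$, and $w_{t-1}$ by $\lambda^{-t}$. Then $f_t$ becomes $L$-Lipschitz, $h_t$ remains 1-Lipschitz, and the disturbance measure becomes

$$D_{s,t}(e,\boldsymbol w,\boldsymbol v)=|e|+\sum_{j=s}^{t-1}(|w_j|+|v_j|).$$

Gains, lags, and Assumption 3 are unaffected, and the transformation is invertible. We use these coordinates from now on unless stated otherwise. In particular, $d_t$ is nondecreasing.

## III. Candidate solution: causal trajectory

We first bound the gains of the two candidates of [1] for suitable weights. We then show that no design with lag zero does better.

### A. Upper bounds

Start the observer at $z_0=\hat x_0$, choose $\bar x=z_s$, and let

$$J_\beta(\boldsymbol\chi):=\beta\sum_{j=s}^{t}|\omega_j|+\sum_{j=s}^{t-1}|r_j|.$$

In the original coordinates, this is a time-discounted cost of the type used in [1]. Every $\boldsymbol\chi$ is a trajectory of (1) with the measured outputs and with disturbances $\omega_{j+1}$ and $r_j$. Applying (2) to both $\boldsymbol x$ and $\boldsymbol\chi$ gives

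$$|x_t-\chi_t|\le\gamma\big(d_t+J_1(\boldsymbol\chi)\big). \tag{4}$$

For $s=0$, the true trajectory has cost $J_1=d_t$. The optimal full information estimator therefore has gain at most $2\gamma$.

**Lemma 1.** Let $\Sigma\in\mathcal S(\gamma)$.

(i) The nominal trajectory starting at $z_s$, with cost $J_\beta$ and $\beta=(N+1)L^N$, yields a gain of at most $2\gamma L^N$.

(ii) The observer trajectory $\tilde x_j=z_j$, with cost $J_1$, yields a gain of at most $(L+4)N\gamma^2$.

*Proof.* (i) Lipschitz continuity gives, for $j\in\mathbb I_{[s,t]}$,

$$|x_j-\tilde x_j|\le L^{N}\Big(\gamma d_s+\sum_{i=s}^{j-1}|w_i|\Big)\le\gamma L^Nd_t.$$

Hence $J_\beta(\tilde{\boldsymbol x})\le(N\gamma L^N+1)d_t\le\beta\gamma d_t$. An accepted sequence thus satisfies $\sum_j|\omega_j|\le\gamma d_t$, which implies $|\chi_t-\tilde x_t|\le\gamma L^Nd_t$. The triangle inequality proves the claim.

(ii) The residuals of the candidate satisfy

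$$|\tilde\omega_{j+1}|\le|z_{j+1}-x_{j+1}|+L|x_j-z_j|+|w_j|,\qquad|\tilde r_j|\le|x_j-z_j|+|v_j|.$$

Therefore $J_1(\tilde{\boldsymbol x})\le((L+2)N\gamma+1)d_t$, and the claim follows from (3) and (4). ∎

### B. Lower bounds

A causal candidate must commit to an output before that output is measured. If it always points in the wrong direction, then it fits the data no better than the zero trajectory.

**Lemma 2.** Suppose that $f_j(0)=0$ and $h_j(0)=0$ for all $j$, and let $\hat x_0=0$. Fix a design with lag zero, a time $t$, and numbers $\varrho_0,\dots,\varrho_{t-1}\ge0$ with $\varrho_j=0$ for $j<s$. Then there are outputs with $|y_j|=\varrho_j$ for which $\boldsymbol\chi=\boldsymbol 0$ is accepted.

*Proof.* The outputs before time $s$ agree with those of the undisturbed zero trajectory, so $\bar x=0$. For $j\ge s$, the state $\tilde x_j$ is determined by the outputs already chosen. Choose $y_j$ of length $\varrho_j$ in the direction of $-h_j(\tilde x_j)$, or in any direction if this vector vanishes. Then $y_j=\theta_j\tilde r_j$ for some $\theta_j\in[0,1]$.

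The zero sequence has residuals $\omega_j=0$ and $r_j=y_j$. It thus shrinks the candidate and is accepted by Assumption 3. ∎

This already shows that the gain can be squared.

**Proposition 1.** For $n\ge1$, consider the linear time-invariant system $\Sigma$ given in the original coordinates by

$$f(x^0,\dots,x^{2n})=F\cdot(0,x^0,\dots,x^{2n-1}),\qquad h(x)=x^n.$$

With $\gamma=L^n$, it belongs to $\mathcal S(\gamma)$ and is e-IOSS with gain $\gamma$. Moreover, $\Gamma_{N,0}(\Sigma)\ge\gamma^2$ for all $N\ge n$.

*Proof.* Let $g(z,y)$ be $f(z)$ with the coordinate $z^n$ replaced by $y$. The normalized error dynamics split into two shift registers, on the coordinates $0,\dots,n$ and $n+1,\dots,2n$. Every initial error or disturbance is multiplied by $L$ at most $n$ times before it leaves its register. This proves (2). Since $f(x)=g(x,h(x))$, it also proves e-IOSS.

Let $x_0=(\pm1,0,\dots,0)$, without disturbances. The only nonzero output is $y_n=\pm L^n$. At $t=2n$ we have $s\le n$, so by Lemma 2 the zero sequence is accepted for one of the two signs. Its error is $|x_{2n}|=L^{2n}$, while $d_{2n}=1$. ∎

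To match Lemma 1 for every horizon, we need $N$ consecutive outputs whose directions can be chosen freely. All of them must be encoded in one initial error of bounded size.

**Lemma 3.** There are 240-Lipschitz functions $\vartheta_0,\dots,\vartheta_{N-1}:\mathbb R^{3N}\to\mathbb R$ such that the image of the unit ball under $\vartheta=(\vartheta_0,\dots,\vartheta_{N-1})$ contains $[0,2\pi]^N$.

*Proof.* Take a maximal subset of the unit ball with mutual distances at least $1/2$. The balls of radius $1/2$ around its points cover the unit ball, so it has at least $8^N$ points. Label $8^N$ of them as $p(\delta)$ with $\delta\in\{0,\dots,7\}^N$. For a sequence of labels $\delta^1,\delta^2,\dots$, put

$$q=\sum_{k\ge1}8^{-k}p(\delta^k),\qquad\vartheta(q)=2\pi\sum_{k\ge1}8^{-k}\delta^k.$$

If two sequences first differ at index $k$, then

$$|q-q'|\ge8^{-k}\big(\tfrac12-\tfrac27\big)=\tfrac3{14}\,8^{-k},\qquad|\vartheta_j(q)-\vartheta_j(q')|\le16\pi\,8^{-k}.$$

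Thus each $\vartheta_j$ is well defined and 240-Lipschitz on a subset of the unit ball. Expansion in base 8 shows that the image of this subset is $[0,2\pi]^N$. Finally, a real-valued Lipschitz function extends to the whole space with the same constant [14]. ∎

Let $n\ge0$, $G=L^n$, $\varepsilon=1/241$, and

$$\alpha_j:=G\min\{L^j,(j+1)G\}.$$

We define a system with state $x=(q,a)\in\mathbb R^{3N}\times\mathbb R$ and output in $\mathbb C$. For $t<n$, let $f_t(x)=Lx$ and $h_t=0$. For $t=n+j$ with $j\in\mathbb I_{[0,N-1]}$, let

$$f_t(x)=\big(q,\ \alpha_{j+1}\operatorname{sat}(a/\alpha_j)\big),\qquad h_t(x)=\varepsilon G\operatorname{sat}(a/\alpha_j)\,e^{\mathrm i\vartheta_j(q/G)}. \tag{5}$$

For $t\ge n+N$, let $f_t=0$ and $h_t=0$. The modulus of the output reveals the growing coordinate $a$, while its direction depends on $q$.

**Lemma 4.** System (5) belongs to $\mathcal S(C_0G)$ and is e-IOSS with gain $C_0G$, where $C_0=1+2\max\{241,1/\ln L\}$.

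*Proof.* *Part I: Lipschitz constants.* Since $\alpha_j\ge G$, the output map has Lipschitz constant at most $\varepsilon(1+240)=1$.

For the dynamics, we need $\alpha_{j+1}\le L\alpha_j$. This is clear if $\alpha_j=GL^j$. Otherwise $L^j>(j+1)G\ge j+1$ and $j\ge1$, so

$$L\ge1+\frac{\ln(j+1)}{j}\ge\frac{j+2}{j+1}\ge\frac{\alpha_{j+1}}{\alpha_j}.$$

*Part II: Observer.* For $t=n+j$ with $j\in\mathbb I_{[0,N-1]}$, use the running average

$$g_t\big((q,a),y\big)=\Big(q,\ \frac{\alpha_{j+1}}{j+1}\Big[j\operatorname{sat}(a/\alpha_j)+\frac{|y|}{\varepsilon G}\Big]\Big).$$

At all other times let $g_t(x,y)=f_t(x)$. Then $f_t(x)=g_t(x,h_t(x))$ for all $t$.

Consider two solutions of $\xi_{t+1}=g_t(\xi_t,\eta_t)+w_t$ from any initial time $s$, and let

$$\Delta=D_{s,t}(\xi_s-\xi'_s,\boldsymbol w-\boldsymbol w',\boldsymbol\eta-\boldsymbol\eta').$$

Their $q$-components differ by at most $G\Delta$ at time $t$. The same holds for the $a$-components unless $n<t\le n+N$. To treat these times, put $E_j=j|a_{n+j}-a'_{n+j}|/\alpha_j$. Then $E_0=0$ and

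$$E_{j+1}\le E_j+\frac{|\eta_{n+j}-\eta'_{n+j}|}{\varepsilon G}+\frac{j+1}{\alpha_{j+1}}|w_{n+j}-w'_{n+j}|.$$

For $j\ge1$, we have $G\min\{1,\ln L\}\le\alpha_j/j\le2G^2$. Summing the recursion from $\max\{0,s-n\}$ gives

$$E_{t-n}\le\max\{241,1/\ln L\}\,\Delta/G.$$

Hence $|\xi_t-\xi'_t|\le C_0G\Delta$. Comparing a system trajectory, for which $\eta_j=h_j(x_j)$, with the observer, for which $\eta'_j=y_j$ and $w'_j=0$, proves (2). Comparing two system trajectories proves e-IOSS. ∎

We can now state the first main result.

**Theorem 1.** There are constants $c>0$ and $C_0$, depending only on $L=F/\lambda$, such that for all $\gamma\ge C_0$ and $N\ge1$,

$$c\,\gamma\min\{L^N,N\gamma\}\ \le\ \sup_{\Sigma\in\mathcal S(\gamma)}\Gamma_{N,0}(\Sigma)\ \le\ (L+4)\,\gamma\min\{L^N,N\gamma\}.$$

The lower bound holds for a time-varying system with $3N+1$ states that is e-IOSS with gain $\gamma$.

*Proof.* The upper bound follows from Lemma 1.

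For the lower bound, choose the largest $n$ with $C_0L^n\le\gamma$. By Lemma 4, system (5) has the stated properties. Let $\hat x_0=0$ and $x_0=(q_0,1)$ with $|q_0|\le1$, without disturbances. The outputs vanish before time $n$, and

$$x_{n+j}=(Gq_0,\alpha_j)\quad(0\le j\le N),\qquad y_{n+j}=\varepsilon Ge^{\mathrm i\vartheta_j(q_0)}\quad(0\le j<N).$$

By Lemma 3, every sequence of $N$ outputs of modulus $\varepsilon G$ arises from some $q_0$. For any design with lag zero, Lemma 2 therefore provides a $q_0$ for which the zero sequence is accepted at time $t=n+N$.

Since $d_t\le\sqrt2$, the gain is at least $\alpha_N/\sqrt2$. As $G\ge\gamma/(C_0L)$, the claim holds with $c=(\sqrt2\,C_0^2L^2)^{-1}$. ∎

**Remark 3.** The factor $N$ arises because the estimator must retain the rate of the observer. It can be traded for a slower rate, cf. [1, Rem. 8]. The squaring cannot be removed in this way. The system in Proposition 1 does not depend on $\lambda$, so the gain is at least the square of the observer gain at every rate.

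## IV. Candidate solution: smoothed trajectory

The proofs above use that $\tilde x_j$ is chosen before $y_j$ is known. With lag $m\ge1$, the candidate can fit each measurement, and Lemma 2 no longer applies. We show that this restores the gain for linear systems but not for nonlinear ones.

### A. Nonlinear systems

A smoother that has committed to a wrong state must eventually jump. Shrinking its jumps moves the state along a straight segment. In the following example, the undisturbed states lie on a spiral, and such a segment passes through false explanations of the measurement.

For $x\in\mathbb C$ and $\varrho\ge0$, define

$$\Psi(x)=xe^{-24\mathrm i\ln|x|},\qquad h(x)=\tfrac1{25}\operatorname{Re}\Psi(x),\qquad\sigma(\varrho)=\varrho\,e^{\mathrm i(24\ln\varrho+\arccos\frac14)},$$

with $\Psi(0)=\sigma(0)=0$. Differentiation shows that $\Psi$ and $\sigma$ are 25-Lipschitz. On the spiral $\sigma$, the output determines the radius:

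$$h(\sigma(\varrho))=\varrho/100. \tag{6}$$

**Lemma 5.** Let $R>0$ and $p\in\mathbb C$. There is $\varrho\in\{R,7R\}$ such that, for every $p'\in\mathbb C$, the segment from $p$ to $p'$ contains a point $p''$ with

$$\big||p''|-\varrho\big|\ge R,\qquad\text{and}\qquad p''=p'\ \text{ or }\ h(p'')=\varrho/100.$$

*Proof.* Choose $\varrho=7R$ if $|p|\le4R$, and $\varrho=R$ otherwise. If $||p'|-\varrho|\ge R$, take $p''=p'$.

Otherwise, the segment crosses the annulus $4R\le|x|\le6R$ in the first case and $2R\le|x|\le4R$ in the second. Take a subsegment inside this annulus that joins its boundary circles. All its points satisfy $||x|-\varrho|\ge R$.

Along the subsegment, $\arg x$ changes by less than $\pi$, while $\ln|x|$ changes by at least $\ln(3/2)$. A continuous argument of $\Psi(x)$ thus changes by more than $24\ln(3/2)-\pi>2\pi$. Since $|\Psi(x)|\ge2R$ there, $h$ takes every value in $[0,2R/25]$. This interval contains $\varrho/100$. ∎

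Given $n\ge1$ and $m\ge0$, let $G=L^n$ and $\tau=n+m+1$. Consider the system on $\mathbb C$ with

$$f_t(x)=\begin{cases}Lx,&t<n\ \text{ or }\ \tau<t\le\tau+n,\\ \sigma(|x|/25),&t=n,\\ x,&n<t<\tau,\\ |x|,&t=\tau,\\ 0,&t>\tau+n,\end{cases}\qquad h_t=\begin{cases}h,&t=\tau,\\0,&t\ne\tau.\end{cases} \tag{7}$$

**Theorem 2.** The planar system $\Sigma$ in (7) is e-IOSS and belongs to $\mathcal S(101G)$. Nevertheless,

$$\Gamma_{N,m}(\Sigma)\ge G^2/175\qquad\text{for all }N\ge n+m+1.$$

The lower bound requires no disturbances and holds for arbitrarily small initial errors.

*Proof.* *Part I: Observer.* Apart from the $2n$ multiplications by $L$, all maps in (7) are 1-Lipschitz. This proves Assumption 1 and e-IOSS with gain $G^2$.

Let $g_t(z,y)=f_t(z)$ for $t\ne\tau$, and

$$g_\tau(z,y)=|z|+100\,(y-h(z)).$$

On time intervals that do not contain the step from $\tau$ to $\tau+1$, inequality (2) holds with constant $G$. For that step,

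$$x_{\tau+1}-z_{\tau+1}=\phi(x_\tau)-\phi(z_\tau)-100v_\tau+w_\tau,\qquad\phi(x):=|x|-100h(x).$$

The function $\phi$ is 101-Lipschitz and vanishes on the spiral by (6). There are two cases for the initial time $s\le\tau$ of the observer.

- If $s\le n$, then $z_\tau$ lies on the spiral and $x_\tau$ is within $\sum_{j=n}^{\tau-1}|w_j|$ of it.
- If $s>n$, then $|x_\tau-z_\tau|\le|x_s-z_s|+\sum_{j=s}^{\tau-1}|w_j|$.

In both cases, the error at time $\tau+1$ is at most $101D_{s,\tau+1}(x_s-z_s,\boldsymbol w,\boldsymbol v)$. The remaining steps amplify errors by at most $G$. This proves (2) with $\gamma=101G$.

*Part II: Lower bound.* Fix a design with lag $m$, let $\hat x_0=0$, and consider $t=\tau+n+1$. The window contains time $n+1$.

Without disturbances, all outputs except $y_\tau$ vanish. The point $p:=\tilde x_{n+1}$ does not depend on $y_\tau$, so it does not depend on $x_0$. Take any $R>0$, let $\varrho$ be given by Lemma 5, and choose $x_0=25\varrho/G$. Then

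$$x_\tau=\sigma(\varrho),\qquad y_\tau=\varrho/100,\qquad x_t=G\varrho,\qquad d_t\le175R/G.$$

Apply Lemma 5 with $p'=\tilde x_\tau$, and write $p''=p+\theta(p'-p)$ with $\theta\in[0,1]$. Define

$$\chi_j=\begin{cases}\tilde x_j,&j\le n+1,\\ p+\theta(\tilde x_j-p),&n+1<j\le\tau,\\ f_{j-1}(\chi_{j-1}),&j>\tau.\end{cases}$$

In these three ranges, $\omega_j$ equals $\tilde\omega_j$, $\theta\tilde\omega_j$, and $0$, respectively. All output residuals other than $r_\tau$ vanish. Since $\chi_\tau=p''$, the residual $r_\tau$ equals $\tilde r_\tau$ or $0$.

Thus $\boldsymbol\chi$ shrinks the candidate and is accepted. Its error is

$$|\chi_t-x_t|=G\big||p''|-\varrho\big|\ge GR\ge G^2d_t/175.\qquad∎$$

The next bound shows that the order $\gamma^2$ in Theorem 2 is exact when $N$ is at most a fixed multiple of $m$.

**Proposition 2.** If $\Sigma\in\mathcal S(\gamma)$ and $m\ge1$, then $\Gamma_{N,m}(\Sigma)\le(3N/m+7)\gamma^2$.

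*Proof.* For $k\le t$, let $\boldsymbol\chi^k$ minimize $J_1$ on the window $\mathbb I_{[0,k]}$. A minimizer exists because the cost is continuous and coercive. Its cost is at most $d_t$, so (2) gives $|\chi^k_j-z_j|\le\gamma d_t$ for all $j\le k$.

Let $k(j)$ be the smaller of $t$ and the first multiple of $m$ greater than $j$. The candidate $\tilde x_j=\chi_j^{k(j)}$ has lag $m$ and consists of at most $N/m+2$ pieces. With $\bar x=z_s$, each piece contributes at most $d_t$ to $J_1$ through its own residuals and at most $2\gamma d_t$ through the jump at its beginning. The claim follows from (4). ∎

### B. Linear systems

Let $f_t(x)=A_tx$ and $h_t(x)=C_tx$, again in normalized coordinates. Here we measure disturbances in the least squares sense:

$$\bar d_t^{\,2}:=|x_0-\hat x_0|^2+\sum_{j<t}\big(|w_j|^2+|v_j|^2\big).$$

Run the Kalman filter from $z_0=\hat x_0$ and $P_0=I$:

$$S_j=I+C_jP_jC_j^\top,\qquad K_j=P_jC_j^\top S_j^{-1},\qquad e_j=y_j-C_jz_j,\qquad z_{j+1}=A_j(z_j+K_je_j),$$

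$$P_{j+1}=\bar A_jP_j\bar A_j^\top+A_jK_jK_j^\top A_j^\top+I,\qquad\bar A_j:=A_j(I-K_jC_j). \tag{8}$$

We use its classical deterministic interpretation [15]. Among all trajectories with given outputs and endpoint $x_t$, the minimum of $\bar d_t^{\,2}$ is

$$|x_t-z_t|^2_{P_t^{-1}}+\mathcal E_t,\qquad\mathcal E_t:=\sum_{j<t}|e_j|^2_{S_j^{-1}}. \tag{9}$$

For $\hat x_0=0$ and zero outputs, every point with $|x_t|_{P_t^{-1}}\le1$ is therefore compatible with $\bar d_t\le1$. Consequently, no estimator guarantees $|x_t-\hat x_t|\le\Gamma\bar d_t$ with $\Gamma<\|P_t\|^{1/2}$.

Choose the prior $\bar x=z_s$ and the candidate with lag one

$$\tilde x_j=z_j+K_je_j\quad(s\le j<t),\qquad\tilde x_t=z_t. \tag{10}$$

As the cost, take

$$J(\boldsymbol\chi)=|\omega_t|^2+\sum_{j=s}^{t-1}\big(|\omega_j|^2_{W_j}+|r_j|^2\big),\qquad W_j=(I+P_jC_j^\top C_jP_j)^{-1}. \tag{11}$$

**Theorem 3.** For every linear system and every horizon, each sequence accepted by the design (10)–(11) satisfies

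$$|x_t-\chi_t|\le\sqrt5\,\|P_t\|^{1/2}\,\bar d_t.$$

*Proof.* *Part I: Cost of the candidate.* The weights satisfy

$$|\omega|^2_{W_j}=\min\{|a|^2+|b|^2:\ \omega=P_jC_j^\top a+b\}. \tag{12}$$

The candidate has $\tilde r_j=S_j^{-1}e_j$ and $\tilde\omega_j=P_jC_j^\top\tilde r_j$ for $j<t$, and $\tilde\omega_t=0$. Since $S_j\succeq I$,

$$J(\tilde{\boldsymbol x})\le2\sum_{j=s}^{t-1}|\tilde r_j|^2\le2\mathcal E_t.$$

*Part II: Error of an accepted sequence.* For $j<t$, let $(a_j,b_j)$ attain the minimum in (12) for $\omega_j$. Put $a_t=0$, $b_t=\omega_t$, and

$$\xi_j=\chi_j-z_j-P_jC_j^\top a_j.$$

Then $\xi_s=b_s$ and $e_j=r_j+C_j\xi_j+(S_j-I)a_j$. Using $K_jS_j=P_jC_j^\top$, we obtain

$$\xi_{j+1}=\bar A_j\xi_j+A_jK_j(a_j-r_j)+b_{j+1}.$$

For $M=[\bar A_jP_j^{1/2}\ \ A_jK_j\ \ I]$, equation (8) reads $P_{j+1}=MM^\top$. Since $M^\top(MM^\top)^{-1}M\preceq I$, it follows that

$$|\xi_{j+1}|^2_{P_{j+1}^{-1}}\le|\xi_j|^2_{P_j^{-1}}+|a_j-r_j|^2+|b_{j+1}|^2.$$

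Summing and using $P_s\succeq I$ gives

$$|\chi_t-z_t|^2_{P_t^{-1}}\le2J(\boldsymbol\chi)\le4\mathcal E_t.$$

By the Cauchy–Schwarz inequality and (9),

$$|x_t-\chi_t|_{P_t^{-1}}\le|x_t-z_t|_{P_t^{-1}}+2\sqrt{\mathcal E_t}\le\sqrt5\,\bar d_t,$$

which implies the claim. ∎

**Remark 4.** The contrast with the lower bounds is not caused by the change of disturbance measure. They use only initial errors, for which $\bar d_t=d_t$. The observer coefficients in Proposition 1 and Theorem 2 form geometric sequences, apart from $O(m+1)$ terms in the latter. With respect to $\bar d_t$, the observer gains are therefore $O(L^n)$ and $O(\sqrt{m+1}\,L^n)$, with constants depending on $L$. Thus Theorem 3 fails, even with a larger constant, if either linearity or the positive lag is dropped.

## V. Discussion of the bounds

Table I collects the results.

**Table I.** Best gain guaranteed by the cost decrease condition under Assumption 3.

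| Candidate | Systems | Gain |
|---|---|---|
| lag 0 | worst case in $\mathcal S(\gamma)$, $\gamma\ge C_0$ | $\Theta(\gamma\min\{L^N,N\gamma\})$ |
| lag 0 | linear example, $\gamma=L^n$, $N\ge n$ | at least $\gamma^2$ |
| lag $m\ge1$ | planar example, $\gamma=101L^n$, $N>n+m$ | $\Omega(\gamma^2)$ and $O(\gamma^2N/m)$ |
| lag 1 | every linear system, least squares gain | at most $\sqrt5$ times optimal |

The first row shows that the two candidates of [1] complement each other. With the weights of Lemma 1, the nominal trajectory has optimal worst-case order when $L^N\le N\gamma$, and the observer trajectory has it otherwise. No other causal candidate or monotone cost improves this order.

Disturbance constraints do not avoid the lower bounds. The examples are undisturbed, and shrinking the residuals of a feasible candidate preserves membership in convex sets that contain zero.

A better general guarantee must therefore leave the setting of Definition 1. One can require a specified progress from the solver, as in [5]–[7]. One can also tie the accepted trajectories to the observer, as in [8], which gives up Assumption 3. Our results show that the deterioration noted in [8, Rem. 5] is not only an effect of the proof technique.

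The lower bounds do not assert that a particular solver returns a bad trajectory, although such trajectories can arise from simple steps. In Proposition 1, start from the observer trajectory and minimize a least squares cost exactly over $\omega_{n+1},\dots,\omega_{2n}$. The result is the zero sequence, whose error is $\gamma^2$.

## VI. Conclusions

For Lipschitz systems with additive disturbances and costs that are monotone in each residual, we determined the worst-case price of the cost decrease condition with a causal candidate. At the rate of the observer, a large gain $\gamma$ is multiplied by a factor of exact order $\min\{(F/\lambda)^N,N\gamma\}$. For linear systems, corrected estimates and suitable weights reduce the loss in the least squares gain to a constant. For nonlinear time-varying systems, no fixed lag prevents the squaring.

Two questions remain open: the exact dependence on $N$ in a fixed state dimension, and whether the factor $N/m$ in Proposition 2 is necessary.
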